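# Fence and Sample: An Approximate Min–Max Theorem for Monitoring Undirected Networks against an Unrestricted Attacker

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Tang's $(\alpha,\beta)$-Monitoring game on undirected networks when the attacker may set every propagation probability. The defender wants to hold the attacker's success probability to at most $\delta\le 1/2$. We show that it suffices to monitor one fixed set of nodes and to sample uniformly from a second set. Suppose some mixed strategy with $k$ monitors achieves the goal against a single seed. Then a strategy of this form with $O(k/\varepsilon^4)$ monitors achieves it for outbreaks larger by a factor $1+\varepsilon$. Against any number of seeds, $O(\varepsilon^{-1}\log(1/\delta))$ further monitors suffice. The constants do not depend on $\delta$, the thresholds or the network, so one deterministic cut problem gives the order of the optimal budget at every confidence level. The result holds for independent cascades when $\alpha\le\beta$, and for repeated independent cascades on connected networks for all $\alpha$ and $\beta$. The constant-factor statement is existential. Algorithmically, it reduces the game to a vertex separator problem.

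## 1 Introduction

A defender who wants early warning of an epidemic or a computer worm places monitors on a few nodes of a network. In the $(\alpha,\beta)$-Monitoring game [Tang, 2018], the attacker sees the distribution of these monitors, chooses $c_1$ seeds, and changes the propagation probabilities of $c_2$ edges. It wins if the outbreak reaches $\alpha$ nodes and remains undetected up to size $\beta$. Tang approximates the defender's utility within a factor $1-1/e$, using a double-oracle method that enumerates the attacker's choices.

This leaves the strongest attacker of the model, who controls all edges, out of reach. It also says little about reliable detection, since a $(1-1/e)$-approximation can fail a third of the time when the optimum almost never fails. How many monitors hold the strongest attacker to success probability $\delta$, and how should they be randomized?

Two defenses suggest themselves. A *fence* is a fixed set of monitors that cuts the network into small parts, and its cost does not depend on $\delta$. A uniform *sample* needs no cut, but its cost grows like $\log(1/\delta)$. Mixed strategies can also be correlated in arbitrary ways. For general families of attacks, correlation can save a factor of order $\log(1/\delta)$ over every combination of a fixed set and independent samples (Section 4.1). We prove that for outbreaks in undirected networks it saves only a constant, once a small delay in detection is allowed.

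Our contributions are the following. All concern undirected networks, the unrestricted attacker and $\delta\le1/2$. They assume either $\alpha\le\beta$, or repeated cascades on a connected network.

(1) We prove an approximate min–max theorem (Theorem 1). The optimal number of monitors equals the cost of the cheapest fence and sample, up to a factor depending only on $\varepsilon$ and a factor $1+\varepsilon$ in the outbreak size. With several seeds there is also an additive term $\ln(1/\delta)$.

(2) For a single seed, we bound what randomization can gain. In particular, once $\delta\le e^{-\beta}$, a pure strategy is optimal in the same approximate sense, whatever the degrees. We also determine the order of the optimal budget on vertex expanders, for $\delta$ down to an exponentially small value.

(3) For any number of seeds, we reduce the game to Subset Vertex Separator, with the same kinds of loss as in (1). No attacker oracle is needed.

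## 2 Related Work

Outbreak detection under the cascade models of [Kempe et al., 2003] was treated as submodular maximization in [Leskovec et al., 2007]. Adversarial versions appear in [Krause et al., 2011; Haghtalab et al., 2015; Tang, 2018], and the last of these is closest to our work. These papers optimize over an enumerable set of attacks. Waniek et al. [2018] let the attacker steer the entire diffusion, but their defender delays the attack and does not place monitors. We know of no earlier characterization of the optimal budget as a function of $\delta$.

With one seed and $\delta=0$, our problem is the separator problem of [Even et al., 1999; Lee, 2016] in its vertex form. Detection sets [Kleinberg, 2003; Feige and Mahdian, 2006; Anand et al., 2025] witness large sets with a small boundary, whereas our outbreaks may have any boundary. Our lower bound amounts to a distribution of connected sets that evades every small node set with controlled probability. It is therefore related to the brambles of [Hatzel et al., 2020], whose bounds lose polylogarithmic factors.

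The proof borrows several tools:

- cutting a spanning tree into small connected parts, as in [Feige and Mahdian, 2006];
- minimizing a description length [Rissanen, 1978];
- conditioning a distribution before rounding it [Barak et al., 2011];
- rounding a fractional node multiway cut [Garg et al., 2004];
- settling nodes in repeated random rounds [Kleinberg and Tardos, 2002].

The new step is to use a description-length optimum to decide where to condition. This keeps the conditioning local and avoids logarithmic losses.

## 3 Diffusion Model and Problem Formulation

### 3.1 Network and Diffusion Model

Let $G=(V,E)$ be an undirected graph on $n$ nodes. In the independent cascade (IC) model, a newly infected node makes one attempt on each neighbor, which succeeds with the probability of the edge. In the repeated IC model, it tries again in every round. We order infections by time and break ties by a fixed rule. The attacker wins if at least $\alpha$ nodes are infected and none of the first $\beta$ is a monitor, where $1\le\alpha,\beta\le n$.

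### 3.2 The Game against an Unrestricted Attacker

**Attacker's Strategies.** The attacker picks at most $c_1$ seeds and gives every edge any probability in $[0,1]$. For real $\beta\ge1$, a *$\beta$-attack* is a set of at least $\beta$ nodes that induces at most $c_1$ components.

**Defender's Strategies.** The defender draws a random set $M$ of at most $k$ monitors. A set of nodes is *clean* if it is disjoint from $M$.

**Lemma 1.** *The supremum of the attacker's success probability is at most the maximum of $\Pr[T\text{ is clean}]$ over $\min(\alpha,\beta)$-attacks $T$. Equality holds if $\alpha\le\beta$. It also holds in the repeated IC model if $G$ is connected.*

*Proof:* The first $\min(\alpha,\beta)$ infected nodes form such an attack, and it is independent of $M$. This gives the upper bound.

Conversely, given $T$, seed each of its components and give probability $1$ to the edges inside $T$. If $\alpha\le\beta$, give probability $0$ to the other edges. Otherwise, in the repeated model, give them a probability $\xi>0$. Every node is then infected eventually, and $T$ is infected first with probability tending to $1$ as $\xi\to0$. $\Box$

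From now on $\beta$ stands for $\min(\alpha,\beta)$. Fix $0<\delta\le1/2$ and put $L=\ln(1/\delta)$.

**Definition 1 (Optimal Budget).** $k^*(\beta,\delta)$ is the least $k$ for which some strategy with $k$ monitors leaves each $\beta$-attack clean with probability at most $\delta$.

**Definition 2 (Fence and Sample).** A pair $S,W\subseteq V$ is a *$\beta$-plan* if every component of $G-S$ has fewer than $\beta/c_1$ nodes outside $W$. Let
$$\Psi(\beta,\delta)=\min\Big\{|S|+\frac{L}{\beta}|W| : (S,W)\text{ is a }\beta\text{-plan}\Big\}.$$

## 4 The Fence-and-Sample Approach

### 4.1 The Strategy and the Main Theorem

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for every undirected graph, $c_1\ge1$, $0<\delta\le1/2$ and $0<\varepsilon\le1$.*

*(i) For real $\beta\ge1$, a fixed set together with uniform samples achieves*
$$k^*((1+\varepsilon)\beta,\delta)\le\lceil\Psi(\beta,\delta)/\varepsilon\rceil .$$

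*(ii) For integer $\beta\ge1$,*
$$\Psi((1+\varepsilon)\beta,\delta)\le C\varepsilon^{-3}\,k^*(\beta,\delta)+L .$$
*The term $L$ can be omitted when $c_1=1$.*

Applying (ii) and then (i), each with $\varepsilon/3$, gives the statement in the abstract.

*Proof of (i):* Take an optimal plan. Monitor $S$ and $\lceil L|W|/(\varepsilon\beta)\rceil$ independent uniform nodes of $W$. A $(1+\varepsilon)\beta$-attack that avoids $S$ has fewer than $\beta$ nodes outside $W$, so it has more than $\varepsilon\beta$ inside. All samples miss it with probability at most $e^{-L}$. $\Box$

Part (ii) has no analogue for arbitrary families of attacks. Take $N$ disjoint pairs, with $\delta N$ a large integer, and let an attack choose one element from each of $(1-\delta)N$ pairs. Two monitors on a random pair fail with probability $\delta$. Now take a fixed set of size at most $\delta N$ and $j$ independent samples from one distribution. The attacker skips the pairs that meet the fixed set and takes the less likely element of each pair it uses. It survives with probability at least $2^{-j}$, so $j\ge\log_2(1/\delta)$ is necessary.

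We derive (ii) from the following statement about connected sets. Nodes of $Z$ are called *counted*.

**Theorem 2.** *Let $Z\subseteq V$, let $m\ge1$ be an integer, and let $\ell\ge1$ and $0<\varepsilon\le 1$. Let $M$ be a random set with $\mathbb E|M|\le k$. Suppose every connected set with at least $m$ counted nodes is clean with probability at most $e^{-\ell}$. Then there are $S,W\subseteq V$ with*
$$|S|+(\ell/m)|W|=O(\varepsilon^{-3}k)$$
*such that every component of $G-S$ has at most $(1+\varepsilon)(m-1)$ nodes of $Z\setminus W$.*

The difficulty is that a draw of $M$ need not disconnect anything. It may leave many holes, provided the attacker cannot guess them. We will identify the connections that can be guessed, show that they join only small sets, and close all other holes at constant-factor cost.

Throughout, $x_u=\Pr[u\in M]$ and $x(T)=\sum_{u\in T}x_u$. Thus $x(V)\le k$, and $T$ is clean with probability at least $1-x(T)$. A connected set with at least $m$ counted nodes contains one with exactly $m$, as we see by deleting leaves of a spanning tree.

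### 4.2 Cells

**Lemma 2.** *Let $K$ be connected, with $x_u\le r$ for all $u\in K$, and let $h\ge1$ be an integer. The counted nodes of $K$ can be divided into groups of size $h$, with fewer than $h$ left over, so that group $i$ lies in a connected set $T_i\subseteq K$ and*
$$\sum_i\max\{x(T_i)-r,\,0\}\le2x(K).$$

*Proof:* Walk around a rooted spanning tree in depth-first order, and group the counted nodes by order of first visit. Let $T_i$ be the stretch of the walk between the first visits to the first and last members of group $i$. Each tree edge lies in at most two stretches. Every node of $T_i$ except the one nearest the root has its parent edge in the stretch. $\Box$

This already handles moderate confidence levels.

**Lemma 3.** *Let $m\le m'$ be positive integers. Suppose $x(T)\ge s/(4m')$ whenever $T$ is connected and has $s\in[m,m']$ counted nodes. Then there are $S,W$ with $|S|\le8k$ and $|W|\le32m'k$ such that every component of $G-S$ has at most $m-1$ nodes of $Z\setminus W$.*

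*Proof:* Let $S=\{u:x_u>1/8\}$, and let $K$ be a component of $G-S$ with $s\ge m$ counted nodes. If $s\le m'$, then $x(K)\ge s/(4m')$. Otherwise Lemma 2, with $h=m'$ and $r=1/8$, gives at least $s/(2m')$ groups. Each has $x(T_i)\ge1/4$, so $x(K)\ge s/(32m')$. Let $W$ consist of the counted nodes of all such components. $\Box$

For the proof of Theorem 2, set
$$\eta=\frac{\varepsilon}{10},\quad r=\frac{\eta}{28},\quad \kappa=\frac{16}{\eta},\quad \Lambda=\Big\lceil\frac{8}{\eta^2}\Big\rceil,\quad D=5\kappa+2\Lambda+11 .$$
If $\ell<4D/\eta$, Lemma 3 with $m'=m$ proves the theorem, since $D=O(\eta^{-2})$. So assume $\ell\ge4D/\eta$, and put $h=\lceil2Dm/\ell\rceil$ and $b=\lceil m/h\rceil$. Then
$$Db\le\ell,\qquad (b-1)h\le m-1,\qquad h-1\le\eta(m-1).\tag{1}$$
The last inequality follows from $h-1<\eta m/2$, which also forces $h=1$ when $m=1$.

Let $H=\{u:x_u>r\}$, so $|H|\le k/r$. Until Section 4.6, all paths and connected sets lie in $G'=G-H$. Apply Lemma 2 to each component of $G'$, and let $W$ be the union of the groups with $x(T_i)>2r$. Then
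$$|W|\le2hk/r.\tag{2}$$

The other groups are called *cells*. Cell $i$ is *clean* if $T_i$ is clean. A path *joins* cells $i$ and $j$ if it starts in $T_i$ and ends in $T_j$. Paths include their ends and may consist of one node.

Any $b$ cells contain at least $m$ counted nodes. So by (1),
$$\Pr[T\text{ is clean}]\le e^{-Db}\quad\text{if $T$ is connected and contains $T_i$ for $b$ cells $i$.}\tag{3}$$

### 4.3 A Shortest Description

A *piece* $B$ is a nonempty set of fewer than $2b$ cells, together with a connected *body* $T_B$ that contains $T_i$ for each $i\in B$. We write $|B|$ for its number of cells. A piece with a single cell $i$ must have body $T_i$ and is called *basic*. The other pieces are *compound*.

A *parsing rule* assigns to each outcome $M$ a family $\mathcal A(M)$ of pieces that have clean bodies and partition the clean cells. A *code* gives each piece a weight $w(B)\ge0$, with $w(B)=1$ for basic pieces. Choose a rule and a code that minimize
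$$\Phi=\sum_Bw(B)+\mathbb E\sum_{B\in\mathcal A(M)}\Big(\kappa+\ln\frac1{w(B)}\Big).$$

Write $\pi(B)=\Pr[B\in\mathcal A(M)]$, and call $B$ *used* if $\pi(B)>0$. For a fixed rule, the unique best weight of a compound piece is $w(B)=\pi(B)$. There are finitely many rules, so a minimizer exists.

**Lemma 4.** *Every used piece has $w(B)\ge e^{-\kappa|B|}$ and $|B|<b$. The used pieces containing a given cell have total weight at most $2$. Hence at most $2e^{\kappa a}$ of them have size at most $a$.*

*Proof:* Replacing $B$ by its basic pieces cannot decrease $\Phi$, so $\kappa+\ln(1/w(B))\le\kappa|B|$. The body of a used compound piece is therefore clean with probability at least $\pi(B)\ge e^{-2\kappa b}$. The body of a basic piece is clean with probability at least $1-2r$. Both bounds exceed $e^{-Db}$, so (3) gives $|B|<b$.

Finally, $\sum_{B\ni i}\pi(B)\le1$, and the basic piece of $i$ has weight $1$. $\Box$

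**Lemma 5.** *Let $\mathcal F,\mathcal F'$ be families of used pieces. For each $B\in\mathcal F$ and $B'\in\mathcal F'$ with no common cell, fix a piece $B*B'$ on the union of their cells. Suppose that in each outcome we select $N(M)$ disjoint such pairs from $\mathcal A(M)$, each with the body of $B*B'$ clean. Then $\kappa\,\mathbb EN\le w(\mathcal F)w(\mathcal F')$.*

*Proof:* For every such pair in $\mathcal F\times\mathcal F'$, add $w(B)w(B')$ to the weight of $B*B'$. The first sum in $\Phi$ grows by at most $w(\mathcal F)w(\mathcal F')$, and no term of the second sum grows. Now replace each selected pair by $B*B'$. Each replacement saves at least $\kappa$, and $\Phi$ was minimal. $\Box$

By Lemma 4, two used pieces together have fewer than $2b$ cells. So the size limit never prevents us from forming $B*B'$.

The *territory* $V_B$ of a used compound piece is the set of nodes $u$ for which some path $Q$ from $T_B$ to $u$ satisfies
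$$\Pr[Q\text{ is clean}\mid B\in\mathcal A(M)]\ge1/2 .$$
From here on, sums over $B$ range over used compound pieces.

Let $s_i(M)$ be the size of the piece of $\mathcal A(M)$ that contains cell $i$, with $s_i=0$ if $i$ is not clean. Let $t_i$ be the least integer with $\Pr[s_i\le t_i]\ge\eta$. Then $\Pr[s_i<t_i]<\eta$, and $t_i\ge1$ because $2r<\eta$.

The next lemma says that territories overlap little and still cover every short path.

**Lemma 6.** *(a) Every node $u$ satisfies $\sum_{B:u\in V_B}\pi(B)<4$.*

*(b) Let $P$ join distinct cells $i,j$, with $x(P)\le r$. The used compound pieces $B$ with $i,j\in B$, $P\subseteq V_B$ and $|B|\le\min(t_i,t_j)$ have total $\pi$-weight at least $\eta/2$.*

*Proof:* (a) Otherwise some family $\mathcal F$ of pieces with $u\in V_B$ has weight in $[4,5)$. Fix a witnessing path $Q_B$ to $u$ for each of them. Let $Y$ count the pieces $B\in\mathcal F\cap\mathcal A(M)$ with $Q_B$ clean, so that $\mathbb EY\ge2$.

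Pair these pieces up, giving $B*B'$ the body $T_B\cup Q_B\cup Q_{B'}\cup T_{B'}$. The expected number of pairs is at least $(\mathbb EY-1)/2\ge1/2$. Lemma 5 with $\mathcal F'=\mathcal F$ gives $\kappa/2\le25$, but $\kappa\ge160$.

(b) Assume $t_i\le t_j$. The event $s_i\le t_i$ has probability at least $\eta$. We remove three events from it.

1. The set $T_i\cup P\cup T_j$ is not clean. This has probability at most $5r$.
2. This set is clean, but $i$ and $j$ lie in different pieces. Apply Lemma 5 to the used pieces containing $i$ and those containing $j$, with bodies $T_B\cup P\cup T_{B'}$. The probability is at most $4/\kappa$.
3. Cell $i$ lies in a compound piece $B$ with $P\not\subseteq V_B$. Given any such $B$, the path $P$ meets $M$ with probability more than $1/2$. The events for different $B$ are disjoint, so their total probability is at most $2x(P)\le2r$.

What remains has probability at least $\eta-7r-4/\kappa=\eta/2$. On it, the piece containing $i$ has all the required properties. $\Box$

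### 4.4 Separating What Cannot Be Guessed

For each used compound piece $B$ we define a deterministic *probe* that asks questions about $M$. It is run on every outcome, whether or not $B\in\mathcal A(M)$.

1. Ask which cells of $B$ are clean, and put each clean cell in its own class.
2. Look for a path that joins cells in different classes and is clean with probability at least $1/2$, given the answers so far. If there is none, stop. The probe is then *finished*.
3. If $\Lambda|B|$ paths have already been tested, stop unfinished. Otherwise take the first such path and pair of cells in a fixed order, and ask whether the path is clean. If it is, unite the two classes. Return to step 2.

Let $\tau_B$ be the sequence of answers. It takes at most $2^{(\Lambda+1)|B|}$ values. For each final class, $B$ and $\tau_B$ determine a clean connected set that contains $T_i$ for every cell $i$ of the class.

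Each test succeeds with conditional probability at least $1/2$, and fewer than $|B|$ tests succeed. So the expected number of tests is at most $2|B|$, and the probe is unfinished with probability at most $2/\Lambda\le\eta^2/4$.

Call cell $i$ *active* if
$$s_i\ge t_i\qquad\text{and}\qquad\sum_{B\ni i,\ \text{probe of $B$ unfinished}}\pi(B)\le\eta/4 .$$
Active cells are clean. By Markov's inequality, each cell is active with probability at least $1-2\eta$.

Two active cells $i,j$ are *linked* if they lie in the same piece of $\mathcal A(M)$, or if the probe of some $B$ with $|B|\le\min(t_i,t_j)$ puts them in one class. The connected components of this relation are called *colonies*.

**Lemma 7.** *A given cell is active and lies in a colony of at least $b$ cells with probability at most $\eta$.*

*Proof:* Suppose this happens to cell $i$. List the cells of its piece $A_1\in\mathcal A(M)$ in a fixed order, and scan the list. Whenever the scanned cell is linked to a cell in an unlisted piece of $\mathcal A(M)$, append the cells of that piece. Stop as soon as at least $b$ cells are listed. This must occur, since otherwise the list would come to contain the whole colony.

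Let $A_1,\dots,A_p$ be the listed pieces, with sizes $a_1,\dots,a_p$. By Lemma 4, $\sum_qa_q<2b$. For $q\ge2$, piece $A_q$ was appended because the probe of some $B_q$ put a listed cell $i_q$ and a cell $j_q\in A_q$ in one class. Since $j_q$ is active,
$$|B_q|\le t_{j_q}\le a_q .$$
Let $T$ be the union of the bodies $T_{A_q}$ and the connected sets of these classes. Then $T$ is clean and connected, and it contains $T_j$ for at least $b$ cells $j$.

We count the sets $T$ that can arise over all outcomes. There are at most $2^{2b}$ sequences of sizes. The list positions of $i_2,\dots,i_p$ are nondecreasing, which leaves at most $2^{4b}$ choices for them. Next we specify $A_1$, and then $B_q,\tau_{B_q},j_q,A_q$ for $q=2,\dots,p$ in turn. By Lemma 4, the number of choices at step $q$, including $q=1$, is at most
$$2e^{\kappa a_q}\cdot2^{(\Lambda+1)a_q}\cdot a_q\cdot2e^{\kappa a_q}\le e^{(2\kappa+\Lambda+3)a_q}.$$
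So $T$ belongs to a fixed family of at most $e^{(4\kappa+2\Lambda+11)b}$ sets. By (3), one of them is clean with probability at most $e^{-\kappa b}\le\eta$. $\Box$

**Lemma 8.** *There is a random set $S_0$, drawn jointly with $M$, such that $\Pr[u\in S_0]\le120x_u/\eta$ for all $u$, and no path in $G'-S_0$ joins cells of different colonies.*

*Proof:* For each outcome define node lengths
$$y_u=\frac{x_u}{r}+\frac8\eta\sum_{B:u\in V_B}\pi(B)\Pr[u\in M\mid\tau_B].$$
Each conditional probability has mean $x_u$. So Lemma 6(a) gives $\mathbb Ey_u\le60x_u/\eta$.

We claim that $y(P)\ge1$ whenever $P$ joins cells $i,j$ of different colonies. This is clear if $x(P)>r$. Otherwise consider the pieces from Lemma 6(b). Since $i$ is active, those with a finished probe have weight at least $\eta/4$. Each of these probes leaves $i$ and $j$ in different classes, because the two cells are not linked. Hence $P$ meets $M$ with probability more than $1/2$ given $\tau_B$. As $P\subseteq V_B$, we get $y(P)\ge\frac8\eta\cdot\frac\eta4\cdot\frac12=1$.

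It remains to round this fractional multiway cut. Let $d(u)$ be the minimum of $y(Q)-y_u$ over paths $Q$ to $u$ from sets $T_i$ with $i$ active, or $\infty$ if there is none. Draw $\theta$ uniformly from $(0,1/2)$ and put
$$S_0=\{u:d(u)\le\theta\le d(u)+y_u\}.$$
Then $\Pr[u\in S_0\mid M]\le2y_u$.

Suppose a path avoids $S_0$ and joins active cells. Its first node has $d=0$, and $d(v)\le d(u)+y_u$ for adjacent $u,v$. By induction, $d(u)+y_u<\theta$ all along the path. So each of its nodes is reached from some colony by a path of length less than $1/2$. By the claim, this colony is unique, and it is the same for consecutive nodes. At the two ends it is the colony of the respective cell. $\Box$

### 4.5 From a Random Cut to a Fence

Let $Z'$ be the union of the cells. Call a node of $Z'$ *good* if its cell is active and lies in a colony of fewer than $b$ cells. By Lemma 7, each node of $Z'$ is good with probability at least $1-3\eta$. By Lemma 8 and (1), each component of $G'-S_0$ has at most $m-1$ good nodes.

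A component may still contain very many nodes that are not good. The following lemma removes this defect at constant-factor cost.

**Lemma 9.** *Let $z_u=\Pr[u\in S_0]$ and $\sigma=(m-1)/(1-4\eta)$. There is a fixed set $S_1$ with $|S_1|\le4\eta^{-2}\sum_uz_u$ such that every component of $G'-S_1$ has at most $\sigma$ nodes of $Z'$.*

*Proof:* Let $K(u)$ be the component of $u$ in $G'-S_0$, with $K(u)=\emptyset$ if $u\in S_0$.

*An ordering.* Let $\emptyset\ne U\subseteq Z'$. In a component with more than $\sigma$ nodes of $U$, at most a fraction $1-4\eta$ of them are good. The expected number of good nodes in $U$ is at least $(1-3\eta)|U|$. So some $v\in U$ has $\Pr[|K(v)\cap U|\le\sigma]\ge\eta$.

Removing such nodes one at a time orders $Z'$ as $v_1,\dots,v_N$. Put $U_j=\{v_j,\dots,v_N\}$, with $U_{N+1}=\emptyset$. For every node $u$ of $G'$ define
$$J(u)=\min\{j\ge1:|K(u)\cap U_j|\le\sigma\},\qquad g_j(u)=\Pr[J(u)\le j].$$
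Then $g_0=0$, the function $g_j$ is nondecreasing in $j$, and $g_j(v_j)\ge\eta$. If $u,v$ are adjacent and $u\notin S_0$, then $K(v)\subseteq K(u)$. Therefore
$$g_j(u)\le g_j(v)+z_u\quad\text{for adjacent }u,v.\tag{4}$$

*One round.* Draw $S_0$ and an independent uniform $\theta\in(0,\eta)$. Put $f(u)=g_{J(u)-1}(u)$ and
$$R=\{u\notin S_0:f(u)<\theta\},\qquad S^+=S_0\cup\{u:\theta\le f(u)<\theta+z_u\}.$$
These sets have four properties.

1. Every neighbor of a node of $R$ lies in $R\cup S^+$. This follows from (4), since $J$ is constant on components of $G'-S_0$.
2. Each component of $G'[R]$ has at most $\sigma$ nodes of $Z'$. Indeed, it lies in a component $K$ of $G'-S_0$, on which $J$ has some value $j$. A node $v_i\in K$ with $i<j$ has $f(v_i)\ge g_i(v_i)\ge\eta$, so $v_i\notin R$. The other nodes of $K\cap Z'$ lie in $U_j$, and $|K\cap U_j|\le\sigma$.
3. $\Pr[u\in S^+]\le z_u+z_u/\eta\le2z_u/\eta$.
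4. $\Pr[u\in R\cup S^+]\ge\eta/2$ for every node $u$. To see this, fix $\theta$ and take the least $j$ with $g_j(u)\ge\theta$. The event $J(u)\le j$ has probability at least $\theta$ and implies $f(u)<\theta$.

*Many rounds.* Run independent rounds. A node is *settled* in the first round in which it lies in $R\cup S^+$, and it joins $S_1$ if it lies in $S^+$ in that round. By properties 3 and 4, all nodes are settled almost surely, and $\Pr[u\in S_1]\le4z_u/\eta^2$.

By property 1, adjacent nodes outside $S_1$ are settled in the same round. So each component of $G'-S_1$ lies within the set $R$ of a single round, and property 2 bounds its number of nodes in $Z'$. Choose an outcome in which $|S_1|$ is at most its mean. $\Box$

### 4.6 Putting the Pieces Together

*Proof of Theorem 2:* Let $S=H\cup S_1$. By Lemmas 8 and 9, $|S|\le28k/\eta+480k/\eta^3$.

A component of $G-S$ has at most $\sigma$ nodes of $Z'$, and at most $h-1$ counted nodes left over from Lemma 2. By (1), its number of nodes in $Z\setminus W$ is at most
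$$\Big(\frac1{1-4\eta}+\eta\Big)(m-1)\le(1+\varepsilon)(m-1).$$
If $h\ge2$, then $h\le4Dm/\ell$, and (2) gives $(\ell/m)|W|\le8Dk/r=O(\eta^{-3}k)$. If $h=1$, then $|W|\le2k/r$, and we replace $(S,W)$ by $(S\cup W,\emptyset)$. $\Box$

*Proof of Theorem 1(ii):* Let $M$ be a strategy with $k=k^*(\beta,\delta)$ monitors, as in Definition 1. Put $\phi=L/\beta$ and $m=\lceil\beta/c_1\rceil$. Start with $X=\emptyset$. While some connected set $T$ satisfies
$$m\le|T\setminus X|\le\beta\quad\text{and}\quad\Pr[T\text{ is clean}\mid X\text{ is clean}]>e^{-\phi|T\setminus X|/2},$$
add $T$ to $X$.

We have $|X|<\beta$ throughout. Otherwise, when $|X|$ first reaches $\beta$, the set $X$ is a union of at most $c_1$ connected sets and has fewer than $2\beta$ nodes. It is then a $\beta$-attack that is clean with probability more than $e^{-\phi|X|/2}>\delta$, a contradiction. In particular $X=\emptyset$ when $c_1=1$.

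At the end, let $Z=V\setminus X$ and condition $M$ on $X$ being clean. We still have $|M|\le k$. Every connected set with $s\in[m,\beta]$ counted nodes is now clean with probability at most $e^{-\phi s/2}$.

If $\phi m\ge2$, apply Theorem 2 with $\ell=\phi m/2$. Otherwise put $m'=\min\{\beta,\lceil2/\phi\rceil\}$, so that $m'\ge m$ and $\ln2\le\phi m'<4$. For connected $T$ with $s\in[m,m']$ counted nodes, concavity shows that the conditional marginals satisfy
$$x(T)\ge1-e^{-\phi s/2}\ge\frac{s}{m'}\big(1-2^{-1/2}\big)\ge\frac{s}{4m'}.$$
So Lemma 3 applies.

In both cases $|S|+\phi|W|=O(\varepsilon^{-3}k)$. Each component of $G-S$ has at most $(1+\varepsilon)(m-1)<(1+\varepsilon)\beta/c_1$ nodes outside $W\cup X$. Thus $(S,W\cup X)$ is a $(1+\varepsilon)\beta$-plan, and $X$ adds at most $\phi|X|<L$ to its cost. $\Box$

The additive term is needed when $c_1>1$. A clique on $\beta-1$ nodes has $k^*=0$, while $\Psi((1+\varepsilon)\beta,\delta)=\Omega(L)$ for $\varepsilon\le1/2$, large $\beta$ and $L\le\beta$.

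## 5 Consequences

We keep the setting of Theorem 1, with $\beta$ an integer. The first consequence measures the value of randomization.

**Corollary 1.** *Let $c_1=1$. Some fixed set of $O(\varepsilon^{-3}\max\{1,\beta/L\})\cdot k^*(\beta,\delta)$ nodes meets every $(1+\varepsilon)\beta$-attack.*

*Proof:* Take $S\cup W$ for the plan given by Theorem 1(ii). $\Box$

The factor $\max\{1,\beta/L\}$ is tight on a clique with $n\ge4\beta$. There, a fixed set needs at least $n/2$ nodes, while $k^*\le\min\{n,\lceil nL/\beta\rceil\}$.

**Corollary 2.** *Let $c_1=1$, $\beta\le n/16$ and $0<\psi\le1$. Suppose every set $A$ of at most $n/2$ nodes has at least $\psi|A|$ neighbors outside $A$. Then $k^*(\beta,\delta)=\Theta(nL/\beta)$ for $e^{-\psi\beta}\le\delta\le1/2$, with absolute constants.*

*Proof:* Uniform sampling gives the upper bound. Consider a $2\beta$-plan with $|S|,|W|\le n/8$. Each component of $G-S$ has at most $n/4$ nodes, so some union of components has between $n/4$ and $n/2$ nodes. Its outside neighbors lie in $S$, which gives $|S|\ge\psi n/4$. Hence every $2\beta$-plan costs at least $\min\{\psi n/8,\,nL/(16\beta)\}=nL/(16\beta)$. Apply Theorem 1(ii) with $\varepsilon=1$. $\Box$

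Finally, *Subset Vertex Separator* asks for the fewest nodes whose deletion leaves at most $s$ red nodes in each component of a graph.

**Corollary 3.** *Suppose a polynomial-time algorithm for this problem deletes at most $\rho$ times the optimum and leaves at most $(1+\varepsilon)s$ red nodes per component. Then, for any $c_1$, we can find in polynomial time a strategy with $O(\rho\,\varepsilon^{-4}(k^*(\beta,\delta)+L))$ monitors that leaves each $(1+\varepsilon)^3\beta$-attack clean with probability at most $\delta$. The term $L$ can be omitted when $c_1=1$.*

*Proof:* Put $\beta'=(1+\varepsilon)\beta$, $s=\lceil\beta'/c_1\rceil-1$ and $\nu=\lceil\beta'/L\rceil$. If $s=0$, one of $(V,\emptyset)$ and $(\emptyset,V)$ is an optimal $\beta'$-plan.

Otherwise replace each node by a clique of $\nu$ copies, and join the copies of adjacent nodes completely. For each original node, add one red node adjacent to its copies. A minimal solution deletes all copies of a node or none. So solutions correspond to $\beta'$-plans, with $W$ given by the deleted red nodes and with cost $\nu|S|+|W|$.

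If $L\le\beta'$, this cost divided by $\nu$ is within a factor $2$ of the cost of the plan. If $L>\beta'$, then $\nu=1$, and we may move $W$ into $S$. In either case the algorithm yields a $(1+\varepsilon)\beta'$-plan of cost at most $2\rho\Psi(\beta',\delta)$. Use the strategy of Theorem 1(i) and the bound of Theorem 1(ii). $\Box$

Theorem 4.4 of [Lee, 2016] provides such an algorithm with $\rho=O(\varepsilon^{-1}\log(s+2))$.

## 6 Conclusion

On undirected networks, a fixed fence and a uniform sample come within a constant factor of the best defense against an unrestricted attacker, at every failure probability $\delta\le1/2$. The price is a factor $1+\varepsilon$ in outbreak size and, for several seeds, an additive term of order $\log(1/\delta)$.

By Lemma 1, the same strategies protect against weaker attackers and against one-shot cascades with $\alpha>\beta$, but we do not claim optimality there. Directed networks also remain open, because both the merging of pieces and the multiway cut use the symmetry of paths.
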